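# THE PRICE OF TIED HYPOTHESES: SHARP MISTAKE EXPONENTS FOR DETERMINISTIC N-BEST RESCORING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A reranker is optimal on an n-best list as soon as it ranks one minimum-loss hypothesis first. The polynomial mistake bound for the loss-sensitive perceptron of Singh-Miller and Collins assumes more: some model must rank every minimum-loss hypothesis above the rest. We determine the cost of removing this extra assumption. Suppose that feature vectors have norm at most $R$, that at most $k\ge2$ hypotheses per list tie for minimum loss, and that a fixed unit vector ranks one of them above all worse hypotheses with margin $\delta\le R$. We study deterministic online learners that fix a scoring function before seeing a list and apply it to each feature vector separately. If the function is arbitrary, the optimal worst-case number of mistakes is $k^{R/\delta\pm O(\log^2(2R/\delta))}$, for every $k$. If it must be linear, the optimum is $k^{(1+o(1))R^2/\delta^2}$ as $k$ and $R/\delta$ both grow. A decoder that examines the whole list needs only $O(k(R/\delta)^2\log k)$ mistakes.

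***Index Terms*—** Perceptrons, Reranking, Mistake bounds, Lower bounds

## 1. INTRODUCTION

Discriminative language models [1, 2] choose a transcription of an input $\mathbf a$ by a rule of the form

$$\mathbf w^*=\arg\max_{\mathbf w\in \mathrm{GEN}(\mathbf a)} S(\Phi(\mathbf a,\mathbf w)).$$

Here $\mathrm{GEN}(\mathbf a)$ is an n-best list, $\Phi$ is a feature map, and the *scorer* $S$ is usually linear. Several hypotheses often tie for the fewest word errors. Let $G$ contain their feature vectors and $B$ those of the other hypotheses, and let $\Delta(b)\ge1$ count the extra errors of $b\in B$.

The loss-sensitive perceptron of [2] was designed for such ties. Its analysis assumes a unit vector $U$ that satisfies, on every list,

$$\langle U,g-b\rangle\ge\delta\Delta(b)\qquad\text{for all }g\in G\text{ and all }b\in B.\tag{1}$$

With margin parameter $\lambda>0$, it then makes at most $(2\lambda+4R^2)/\delta^2$ mistakes, however many hypotheses tie. But $U$ already attains the best possible word error rate, with margin $\delta$, if on every list

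$$\text{some }g\in G\text{ has }\langle U,g-b\rangle\ge\delta\Delta(b)\text{ for all }b\in B.\tag{2}$$

We call (2) *top separability*. The two conditions agree when there are no ties. We ask whether a better update rule, or a richer scorer, could extend the guarantee from (1) to (2).

Our main result is that no deterministic online learner can do so, whatever function of the feature vector it uses as a scorer. With at most $k\ge2$ tied hypotheses, the optimal mistake bound grows exponentially in $R/\delta$, and the base of the exponential is exactly $k$. The lower bound places no limit on computation, and it covers kernel and neural scorers.

Our second result concerns linear scorers. For these the exponent has order $R^2/\delta^2$, with a leading constant that tends to one as $k$ and $R/\delta$ grow.

Finally, we locate the obstacle. A known voting technique gives a polynomial bound under (2), so the exponential cost comes from committing to one score for each hypothesis before its competitors are seen.

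## 2. HARD LISTS

We rescale so that $R=1$, and write $h=R/\delta=1/\delta\ge1$. The setting is as follows.

- A *list* is a finite sequence of vectors in the unit ball of $\ell_2$, with nonnegative integer losses. Between 1 and $k$ of them have loss zero, and these are called *optimal*.
- In each round the learner chooses a scorer, which is a real function on the ball. It may use $k$, $h$ and all earlier rounds. The next list is then revealed with all its losses.
- The learner makes a *mistake* if its highest-scoring hypothesis is not optimal. Equal scores are resolved in favor of the earlier position.
- $M_{\rm any}(k,h)$ is the smallest mistake bound that a deterministic learner can guarantee on all sequences satisfying (2) for some $\|U\|\le1$. $M_{\rm lin}(k,h)$ is the same quantity for linear scorers.
- A *star* $(b;g_1,\dots,g_j)$ is a list whose first entry $b$, the *head*, has loss 1 and whose other entries are optimal. A scorer errs on it exactly when $S(b)\ge\max_iS(g_i)$.
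- The *gain* of a vector $u$ on this star is $\max_i\langle u,g_i-b\rangle$. Thus (2) says that $U$ has gain at least $1/h$.

Each lower bound uses a finite pool of stars and a finite family of *targets*, the candidates for $U$. Every permitted scorer errs somewhere in the pool, yet each star rules out very few targets.

### 2.1. Unigram Features

Consider sentences of $d$ words in which each position is filled from its own set of $q$ words. Represent a sentence by its unigram counts divided by $\sqrt d$, and use the same vectors as targets. For each sentence $s$, form the star with head $s$ whose optimal hypotheses are the $d(q-1)$ sentences that differ from $s$ in one position.

Any scorer errs on the star headed by its highest-scoring sentence. Every target $t\ne s$ has gain $1/d$ on the star of $s$, because one word of $s$ can be changed to agree with $t$. Each mistake therefore rules out only one target, and $q^d-1$ mistakes can be forced.

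For $q=2$ these losses are actual word errors. Take as reference the sentence that differs from $s$ everywhere. Then $s$ has $d$ errors and its neighbors have $d-1$. So on 20-word sentences, any deterministic learner of sentence scores can be forced into more than a million mistakes, on data that a unigram model reranks optimally.

### 2.2. An Editor with k Keys

The preceding example needs $k\ge d$. To reach base $k$ for every $k$, we replace sentences by the states of a text editor with $k$ keys. Nearly every key sequence should type a different target, yet recovery from any error must be quick.

Fix $d\ge1$ and put $m=\lceil\log_k(2d)\rceil$. A string over $\{0,\dots,k-1\}$ is *legal* if it has length at most $d$ and contains no $m$ consecutive zeros. Write $s_{\le i}$ for the prefix of $s$ of length $i$. Represent each of $0,\dots,d$ by an $m$-digit numeral in base $k$. For every legal $s$ there are two kinds of state.

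- The *typing state* $[s]$. Pressing key $\sigma$ leads to $[s\sigma]$ if $s\sigma$ is legal, and to $[s,\emptyset]$ otherwise.
- The *erasing states* $[s,a]$, where $a$ is a string of at most $m$ digits. If $|a|<m$, key $\sigma$ leads to $[s,a\sigma]$. If $|a|=m$, one can *cancel*, which leads to $[s,\emptyset]$. If $a$ is the numeral of some $i\le|s|$, one can instead *confirm*, which leads to $[s_{\le i}]$.

Each state has between 1 and $k$ successors, and it heads a star in which they are the optimal hypotheses. The targets correspond to legal strings of length $d$. In the appendix we give feature vectors under which each target measures progress toward typing its own string.

## 3. TRAINING: COMMITTEE

Our upper bounds use the weighted committee in Figure 1, an instance of the branching method of Auer and Long [3]. A member cannot tell which optimal hypothesis $U$ prefers, so it tries each of them.

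> **Input:** A tolerance $0<\epsilon<\delta$.
>
> **Definitions:** A vector $u$ *fails* on a list if some $b\in B$ has $\max_{g\in G}\langle u,g-b\rangle<\delta-\epsilon$. $\Pi$ is projection onto the unit ball.
>
> **Algorithm:** Start with the single member $0$, of weight 1. After each list, do the following for every member $u$ that fails:
> - Choose a $b$ that witnesses the failure.
> - Replace $u$ by the vectors $\Pi(u+\frac\epsilon4(g-b))$ for $g\in G$, each with $1/(2k)$ of the weight of $u$.

**Fig. 1.** The committee used for the upper bounds.

The new step is to turn the committee into one scorer, in such a way that every mistake makes a guaranteed share of the weight fail. Lemma 3 obtains a share of roughly $k^{-h}$ with an arbitrary scorer, and roughly $k^{-h^2}$ with a linear one.

## 4. RESULTS

All proofs are in the appendix.

**Theorem 1 (arbitrary scorers).** *Let $k\ge2$, $h\ge1$ and $L=1+\lceil\log_k(2h)\rceil$. Then*

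$$k^{\,h-7L^2}-1\;\le\;M_{\rm any}(k,h)\;\le\;k^{\,h+7L}.$$

*In particular, $M_{\rm any}(k,h)^{1/h}\to k$ as $h\to\infty$, for every fixed $k$. For fixed $h$ and $k\to\infty$, $M_{\rm any}(k,h)=k^{\lfloor h\rfloor+o(1)}$.*

**Theorem 2 (linear scorers).**

*(a) As $\min(k,h)\to\infty$, $M_{\rm lin}(k,h)=k^{(1+o(1))h^2}$.*

*(b) For $h$ above an absolute constant, $M_{\rm lin}(k,h)=k^{\Theta(h^2)}$ uniformly in $k\ge2$.*

*(c) For fixed $h>1$ with $h^2$ not an integer, and $k\to\infty$, $M_{\rm lin}(k,h)=k^{\lfloor h^2\rfloor+o(1)}$.*

Call a learner *mistake-driven* if its state, including its scorer, changes only after a mistake. Up to a factor of two, our lower bounds also hold in expectation for randomized mistake-driven learners that keep cycling through a fixed training set. This remains true if the set is reshuffled on each pass (Lemma 1).

For comparison we record three bounds that follow from known techniques.

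**Proposition 3.** *On top-separable sequences with at most $k$ optimal hypotheses per list:*

*(a) A deterministic decoder that chooses after seeing all feature vectors in the list can guarantee at most $32(k+1)h^2\ln(2k)$ mistakes.*

*(b) A learner that draws a fresh random linear scorer in each round, and learns from every list, can guarantee at most $32h^2\ln(2k)$ expected mistakes on any sequence fixed in advance.*

*(c) A kernel perceptron that averages uniformly over $G$ makes at most $2(2k)^{4h}$ mistakes.*

| Deterministic decoder | Under (1) | Under (2) |
|---|---|---|
| Linear scorer | $O(h^2)$ [2] | $k^{\Theta(h^2)}$ |
| Arbitrary scorer | $O(h^2)$ | $k^{h\pm O(\log^2h)}$ |
| Sees the whole list | $O(h^2)$ | $O(kh^2\log k)$ |

**Table 1.** Worst-case mistakes for $k\ge2$ and large $h=R/\delta$.

## 5. DISCUSSION

The perceptron of [2] averages hypotheses with weights $\tau$, and its authors suggest looking for better choices of these weights. Any deterministic online choice gives a linear learner, with or without parameter averaging. By Theorem 2, none has a polynomial guarantee under (2), even when only two hypotheses tie.

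Changing the scorer helps more. With an exponential kernel, uniform averaging over $G$ has an exponent within a constant factor of the best possible for any scorer. For large $h$, its guarantee beats that of every deterministic linear learner.

These are worst-case statements, and they do not conflict with the gains measured in [2]. Only the two-word case of Section 2.1 is realized here with word errors as losses. The scorers in Lemma 3 are shown to exist, and we make no claim that they can be computed efficiently. We leave open the lower-order term in Theorem 1, the leading constant for linear scorers at fixed $k$, and the case of integer $h^2$ in Theorem 2(c).

## 6. PREVIOUS WORK

Perceptron updates that spread weight over several violations were analyzed by Crammer and Singer [4], and later by Dror and Reichart [5], with one correct output per example. The algorithm of [2] allows several correct outputs under (1). Several correct outputs also arise in latent-variable perceptrons [6]. For partial labels, Bhattacharjee and Manwani [7] distinguish separability by the average candidate score from separability by the largest one, and they bound mistakes under the first. Their second notion is the analogue of (2).

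Raman, Subedi and Tewari [8] characterize online learning when the set of correct labels is revealed, and they separate deterministic from randomized learners. Pour, Mansouri and Ben-David [9] compare several kinds of feedback for multiple correct answers. In both papers the prediction is an unrestricted function of the instance. This corresponds to the last row of Table 1, where the bound is polynomial. We know of no earlier published superpolynomial lower bound for arbitrary scorers under (2), or determination of either exponent.

Several of our tools are borrowed. The counting argument of Lemma 1 is Angluin's method of approximate fingerprints [10]; see [11] for the general theory of online learning with restricted predictors. Branching weighted experts come from [3], and Daniely and Helbertal [12] obtain a bound of the same form as Proposition 3(a) for large-margin bandit classification. The use of a kernel to strengthen a separability condition, as in Proposition 3(c), appears in [13, 14]. Reserving a run of zeros as an erase command is the idea of the rubber method in coding with feedback [15].

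## 7. CONCLUSION

The assumption in [2] that all optimal hypotheses are separated cannot be replaced by top separability at polynomial cost. For deterministic online learners that score hypotheses one at a time, the optimal mistake bound becomes $k^{(1+o(1))R/\delta}$ as $R/\delta$ grows. If the scores must be linear, it becomes $k^{\Theta(R^2/\delta^2)}$. Polynomial bounds return if the decoder sees the whole list, or if it randomizes as in Proposition 3(b) against a fixed sequence.

## Appendix

### A. From pools to mistakes

**Lemma 1.** *Take a finite pool of stars and a nonempty finite family of targets of norm at most 1. Suppose that every permitted scorer errs on some star. Suppose also that on each star at most a fraction $p>0$ of the targets have gain below $1/h$. Then every deterministic learner makes at least $1/p-1$ mistakes on some top-separable sequence.*

*For every randomized mistake-driven learner, some top-separable subset of the pool causes at least $(1/p-1)/2$ expected mistakes over repeated passes. The passes may use a fixed order or independent uniformly random orders.*

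**Proof.** Always present a star on which the current scorer errs. After $\lceil1/p\rceil-1$ rounds, some target has had gain at least $1/h$ in every round. This proves the first claim.

For the second, run the learner on repeated passes through the whole pool. Every pass contains a mistake, since otherwise one scorer would be correct on all the stars. Let $Z_1,Z_2,\dots$ be the stars on which it errs.

Draw a uniform target $U$ independently, and delete from every pass the stars on which its gain is below $1/h$. With probability at least $1-np$, none of $Z_1,\dots,Z_n$ is deleted. In that event the learner, run with the same coins on the shortened passes, makes the same first $n$ mistakes. The expected number of mistakes is therefore at least $\sum_{n\ge1}\max(0,1-np)\ge(1/p-1)/2$. Some $U$ attains this average. ∎

### B. Upper bounds

**Lemma 2.** *Let $p_i$ be the fraction of the committee's weight that fails on list $i$. Under (2), $\sum_ip_i\le8\epsilon^{-2}\ln(2k)$.*

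**Proof.** Suppose $u$ fails with witness $b$, and let $g$ be as in (2). Then $\langle U-u,g-b\rangle>\epsilon$ and $\|g-b\|\le2$. Projection does not increase the distance to $U$, so the child $u'$ belonging to $g$ satisfies

$$\|u'-U\|^2\le\|u-U\|^2-\frac{\epsilon^2}2+\frac{\epsilon^2}4.$$

The line of such children that starts at $0$ therefore undergoes at most $4/\epsilon^2$ replacements. Hence the total weight stays at least $(2k)^{-4/\epsilon^2}$. List $i$ multiplies the total weight by at most $1-p_i/2\le e^{-p_i/2}$. Taking logarithms gives the claim. ∎

Let $d$ be a positive integer. Put $\rho=1/d$ for arbitrary scorers and $\rho=1/\sqrt d$ for linear scorers. Assume $\rho<\delta$, and set

$$\epsilon=\frac{\delta-\rho}3,\qquad p=\frac{\epsilon}{3k^{d-1}}.$$

Let $u$ be a random committee member, drawn in proportion to weight. Call a star *cheap* if $u$ fails on it with probability less than $p$.

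**Lemma 3.** *There is a scorer of the given kind that errs on no cheap star.*

**Proof.** Suppose each member is assigned a cheap star, with at most $k^{d-1}$ different stars in use. Then $u$ fails on its own star with probability at most $\epsilon/3$. Gains are at least $-2$, and $\delta-\epsilon\le1$. So the gain $\gamma(u)$ of $u$ on its own star satisfies

$$\mathbb E\,\gamma(u)\ge(\delta-\epsilon)-3\cdot\frac\epsilon3=\rho+\epsilon.\tag{3}$$

*Arbitrary scorers.* Let $X_0$ be the unit ball. Let $X_{n+1}$ consist of the heads of those cheap stars whose optimal vectors all lie in $X_n$. By induction, $X_{n+1}\subseteq X_n$. We show that these sets eventually become empty. Put $\bar u=\mathbb Eu$ and $\phi_n=\sup_{x\in X_n}\langle\bar u,x\rangle$.

Suppose $x_0\in X_{n+d}$. Each member $u$ walks $d$ steps from $x_0$ as follows. At $x_i\in X_{n+d-i}$, take a cheap star that witnesses this membership, chosen as a function of $i$ and $x_i$ only. Let $x_{i+1}$ be its optimal vector of largest inner product with $u$.

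As $u$ varies, $x_i$ takes at most $k^i$ values. Thus (3) applies to each of the $d$ steps, and summing gives

$$1+d\epsilon\le\mathbb E\langle u,x_d-x_0\rangle=\mathbb E\langle u-\bar u,x_d\rangle+\mathbb E\langle\bar u,x_d\rangle-\langle\bar u,x_0\rangle .$$

The first term on the right is at most $(\mathbb E\|u-\bar u\|^2)^{1/2}\le1$, and the second is at most $\phi_n$. Hence $\phi_{n+d}\le\phi_n-d\epsilon$ whenever $X_{n+d}$ is nonempty. Since $|\phi_n|\le1$ for nonempty $X_n$, some $X_n$ is empty.

Define $S(x)=-\max\{n:x\in X_n\}$. Suppose the best score among the optimal vectors of a cheap star is $-n$. Then they all lie in $X_n$, so the head lies in $X_{n+1}$ and scores strictly less.

*Linear scorers.* Suppose that every linear scorer errs on some cheap star. We build $d$ successive refinements of the trivial partition of the committee. Let $\bar u_i$ be the conditional mean of $u$ given its cell after $i$ refinements. For each cell, choose a cheap star on which that cell's mean errs. Split the cell according to which optimal vector $g$ has the largest inner product with $u$, breaking ties by position.

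There are at most $k^i$ cells after $i$ refinements, so (3) applies for $i<d$. Both $g$ and the head $b$ are constant on each new cell. On each old cell, $b$ is constant and $\langle\bar u_i,b\rangle\ge\langle\bar u_i,g\rangle$. Therefore

$$\rho+\epsilon\le\mathbb E\langle u,g-b\rangle=\mathbb E\langle\bar u_{i+1},g\rangle-\mathbb E\langle\bar u_i,b\rangle\le\mathbb E\|\bar u_{i+1}-\bar u_i\|.$$

Martingale increments are orthogonal, so $1\ge\mathbb E\|\bar u_d\|^2\ge d(\rho+\epsilon)^2>1$. This is a contradiction. ∎

Use the scorer of Lemma 3 in every round. If it outputs some $b\in B$, then it errs on the star $(b;G)$. That star is not cheap, so $p_i\ge p$. By Lemma 2, the number of mistakes is at most

$$\frac{8\ln(2k)}{p\,\epsilon^2}=\frac{648\,k^{d-1}\ln(2k)}{(1/h-\rho)^3}.\tag{4}$$

### C. Proof of Theorem 1

**Upper bound.** Take $d=\lceil h\rceil+1$ in (4). Then $1/h-1/d\ge1/(2h^2)$, so

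$$M_{\rm any}\le81\ln(2k)\,(2h)^6\,k^{h+1}.$$

We have $81\ln(2k)\le k^7$, $2h\le k^{L-1}$ and $L\ge2$. The right side is therefore at most $k^{h+6L+2}\le k^{h+7L}$.

**Lower bound.** We use the editor of Section 2.2. By a union bound, there are at least $k^d(1-dk^{-m})\ge k^d/2$ legal strings $t$ of length $d$.

*Step 1: a measure of progress.* Fix such a $t$. For a state with text $s$, let $c$ be the length of the longest common prefix of $s$ and $t$. Call $[s]$ *on course* if $c=|s|$. Call $[s,a]$ *on course* if $a$ is a prefix of the numeral of $c$. Let $z(s)\le m-1$ be the number of trailing zeros of $s$. The *value* of a state is $c$ minus the following penalty.

| State | On course | Off course |
|---|---|---|
| $[s]$ | $0$ | $2m+1-z(s)$ |
| $[s,a]$ | $m+1-\lvert a\rvert$ | $2m+2-\lvert a\rvert$ |

Every state other than $[t]$ has a successor whose value is larger by at least 1. There are four cases.

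- *Typing, on course.* Type the next symbol of $t$. Then $c$ rises by 1 and the penalty stays 0.
- *Typing, off course.* Press 0, which leaves $c$ unchanged. If $s0$ is legal, the state stays off course and $z$ rises by 1. Otherwise we reach $[s,\emptyset]$, which is always on course, and the penalty falls from at least $m+2$ to $m+1$.
- *Erasing, on course.* If $|a|<m$, type the next digit of the numeral of $c$. If $|a|=m$, confirm. This reaches $[s_{\le c}]$, where $c$ is unchanged and the penalty has fallen from 1 to 0.
- *Erasing, off course.* If $|a|<m$, any digit lowers the penalty by 1. If $|a|=m$, cancelling lowers it from $m+2$ to $m+1$.

*Step 2: the value is an inner product of short vectors.* Take orthonormal vectors $e_v$ indexed by strings. Put $P(s)=\sum_{i=0}^{|s|}e_{s_{\le i}}$, which includes the empty prefix. Then

$$\langle P(t),P(s)\rangle=c+1,\qquad\langle P(t),e_{s_{\le i}}\rangle=\mathbf 1[c\ge i].$$

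For a fixed state, the values $c\in\{0,\dots,|s|\}$ that put it on course form an interval $[i,j]$ or the empty set. This holds because the numerals with a given prefix are consecutive. The indicator of being on course is therefore $\langle P(t),y\rangle$, where $y=e_{s_{\le i}}-e_{s_{\le j+1}}$. We drop the second term if $j=|s|$, and put $y=0$ if the interval is empty.

Let $A$ be the state's off-course penalty and $A'$ its on-course penalty. Define

$$x=P(s)-A\,e_\emptyset+(A-A')\,y.$$

This vector does not depend on $t$, and $\langle P(t),x\rangle$ is the value of the state plus 1.

We have $0\le A\le2m+2$ and $0\le A-A'\le2m+1$. So $x$ differs from $P(s)$ in at most three coordinates, and in each of these its absolute value is at most $2m+2$. It follows that

$$\|P(t)\|\,\|x\|\le\sqrt{(d+1)\bigl(d+1+12(m+1)^2\bigr)}\le d+1+6(m+1)^2 .$$

*Step 3: the pool.* Divide all the vectors $x$ by their largest norm, and normalize the targets $P(t)$. Suppose that $d+1+6(m+1)^2\le h$. By Steps 1 and 2, target $t$ has gain at least $1/h$ on every star except possibly that of $[t]$. Every scorer errs on the star of its highest-scoring state. Lemma 1 now gives $M_{\rm any}\ge k^d/2-1$.

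Take $d=\lfloor h\rfloor-1-6L^2$. If $d\ge1$, then $m+1\le L$, so the supposition holds, and $k^d/2\ge k^{h-3-6L^2}\ge k^{h-7L^2}$. If $d<1$, then $h<7L^2$ and the claimed bound is trivial.

**Fixed $h$.** Equation (4) with $d=\lfloor h\rfloor+1$ gives $M_{\rm any}=O_h(k^{\lfloor h\rfloor}\log k)$. For $k\ge h$, Section 2.1 with $d=\lfloor h\rfloor$ and $q=\lfloor k/d\rfloor+1$ gives $M_{\rm any}\ge(k/d)^d-1$. ∎

**Remark.** The editor does not need exponential dimension. By [16], any $N$ vectors in the unit ball can be mapped into dimension $O(\eta^{-2}\log N)$ while changing all inner products and squared norms by at most $\eta$. For $h\ge2$, apply this with $\eta=1/(3h^2)$ to the $k^{O(h)}$ states and targets built for $h-1$. After rescaling into the ball, the required gains are at least $(1/(h-1)-2\eta)/(1+\eta)\ge1/h$. So $k^{h-1-7L^2}-1$ mistakes can be forced in dimension $O(h^5\log k)$.

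### D. Proof of Theorem 2

**Upper bounds.** With $d=\lceil h^2\rceil+1$ we have $1/h-1/\sqrt d\ge1/(4h^3)$. Then (4) gives $M_{\rm lin}=O(h^9k^{h^2+1}\log k)$, which suffices for (a) and (b). For (c), take $d=\lfloor h^2\rfloor+1$.

For each lower bound, we assign to every weight vector $\alpha$ a star on which it errs. Only finitely many stars arise, and these form the pool.

**Lower bound in (a).** Let $n=\lceil\ln k\rceil$, $\theta=1/n$, $q=\lfloor k/n^5\rfloor$ and $d=\lfloor(1-2\theta)^2h^2\rfloor-1$. For large $k$ and $h$ we have $n\ge3$, $d\ge1$ and $q^d\ge n^5$. The targets are $P(t)/\sqrt{d+1}$ for all strings $t$ of length $d$ over $q$ letters, with $P$ as in Appendix C. A target has gain at least $1/h$ if $P(t)$ has gain at least $1-2\theta$.

If $\alpha_\emptyset\le0$, use the star $(0;e_\emptyset)$, on which every $P(t)$ has gain 1. Otherwise rescale so that $\alpha_\emptyset=1$. Call a string of length at most $d$ *heavy* if $\alpha_v>\theta$ for each of its prefixes $v$, itself included. Let $s$ be a longest heavy string, and let $r$ be its prefix of length $\max(0,|s|-n^3)$. Let $H$ be the set of heavy strings that properly extend $r$. Each $t$ has at most $n^3$ prefixes in $H$. If $r\neq\emptyset$, then $|H|\ge n^3$.

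When $|H|\ge n^3$, define

$$f=(1-\theta)\Bigl(e_\emptyset-\frac n{|H|}\sum_{v\in H}e_v\Bigr).$$

Then $\langle\alpha,f\rangle<0$ and $\|f\|^2\le(1-\theta)^2(1+\theta)\le1$.

If $|H|\ge n^5$, use the star $(0;f)$. Every $P(t)$ has gain at least $(1-\theta)^2\ge1-2\theta$ on it.

If $|H|<n^5$, use the head $\theta e_\emptyset$. As optimal vectors take $e_v$ for each string $v$ of length at most $d$ that is not heavy and extends a member of $H\cup\{r\}$ by one letter. Add $f$ if $r\ne\emptyset$. There are at most $qn^5\le k$ one-letter extensions, and at least one is heavy when $f$ is added. So there are at most $k$ optimal vectors. Each scores at most $\theta$, so $\alpha$ errs. The gains are as follows.

- If $t$ does not extend $r$, then $r\ne\emptyset$ and $f$ gives gain $1-2\theta$.
- If $t$ extends $r$ and $t\notin H$, then $t$ is not heavy, since $|r|<d$. Its shortest non-heavy prefix $v$ is among those chosen, and $e_v$ gives gain $1-\theta$.

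Thus only targets in $H$ can be ruled out, and there are fewer than $n^5\le q^d$ of them. In particular the star has at least one optimal vector. Lemma 1 gives $M_{\rm lin}\ge q^d/n^5-1=k^{(1-o(1))h^2}$.

**Lower bound in (b).** Part (a) handles all $k$ above a constant. Since $M_{\rm lin}$ is nondecreasing in $k$, it remains to treat $k=2$. Let $d=\lfloor h^2/4\rfloor-1\ge4$. Take the targets $(e_0+\sum_{i=1}^d\sigma_ie_i)/\sqrt{d+1}$ with $\sigma\in\{\pm1\}^d$. A gain of $1/2$ before normalization suffices.

If $\alpha_0\le0$, use $(0;e_0)$. Otherwise rescale so that $\alpha_0=1$. If some $|\alpha_i|\le1/2$, use $(e_0/2;e_i,-e_i)$. Neither star rules out any target.

In the remaining case use $(\frac2d\sum_{i=1}^d\operatorname{sgn}(\alpha_i)e_i;\,e_0)$. Its head has norm at most 1 and scores more than 1. It rules out $\sigma$ only if $\sum_i\operatorname{sgn}(\alpha_i)\sigma_i>d/4$. By Hoeffding's inequality, this holds for at most a fraction $e^{-d/32}$ of the targets. Hence $M_{\rm lin}(2,h)\ge e^{d/32}-1$.

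**Lower bound in (c).** Let $d=\lfloor h^2\rfloor<h^2$ and $K=\lceil d/(1-\sqrt d/h)\rceil$, and suppose $k>K$. The targets are the normalized indicators of the $d$-element sets $T\subseteq\{1,\dots,k\}$. Let $H$ index the $K$ largest of $\alpha_1,\dots,\alpha_k$. Then $\alpha$ errs on the star with head $\frac1K\sum_{i\in H}e_i$ and optimal vectors $e_j$ for $j\in\{1,\dots,k\}\setminus H$.

Unless $T\subseteq H$, the gain is at least $(1-d/K)/\sqrt d\ge1/h$. The fraction ruled out is at most $\binom Kd/\binom kd\le(K/k)^d$. So $M_{\rm lin}\ge(k/K)^d-1$. ∎

### E. Proof of Proposition 3

Run Figure 1 with $\epsilon=\delta/2$, so that $\sum_ip_i\le32h^2\ln(2k)$. A member whose highest-scoring hypothesis lies in $B$ fails on the list.

(a) Let each member vote, with its weight, for its highest-scoring hypothesis, and output the plurality winner. Suppose the winner lies in $B$ and has vote share $v$. Then the hypotheses in $G$ have total share at most $kv$. Hence $p_i\ge\max(v,1-kv)\ge1/(k+1)$.

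(b) Use a member drawn in proportion to weight. It errs with probability at most $p_i$.

(c) Put $\beta=h\ln(2k)$, and let $\psi$ be a feature map for the kernel $e^{\beta\langle x,y\rangle}$. Start from $\alpha=0$ and score by $\langle\alpha,\psi(x)\rangle$. After a mistaken output $b$, add to $\alpha$ the vector

$$w=\frac1{|G|}\sum_{g\in G}\psi(g)-\psi(b).$$

Since $b$ scored highest, $\langle\alpha,w\rangle\le0$. Kernel values lie in $(0,e^\beta]$, so $\|w\|^2\le2e^\beta$. By (2),

$$\langle\psi(U),w\rangle\ge e^{\beta\langle U,b\rangle}\bigl(e^{\beta/h}/k-1\bigr)\ge e^{-\beta}.$$

After $M$ mistakes we therefore have $Me^{-\beta}\le\langle\psi(U),\alpha\rangle\le e^{\beta/2}\sqrt{2Me^\beta}$. This gives $M\le2e^{4\beta}=2(2k)^{4h}$. ∎
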